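# Random Power-Law Popularity Makes Every Similarity Space Navigable at Linear Expected Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network navigation game, each node buys the fewest links that let greedy routing reach every other node. In general metric spaces the equilibria of this game can have average degree of order $\sqrt N$. Here we show that heavy-tailed popularity removes this obstacle. Take any $N$ points of any metric space, give them independent popularities with tail $x^{-a}$, and route by distance divided by popularity, which is the large-radius form of hyperbolic routing. Then every Nash equilibrium has expected average out-degree at most $2\cdot3^a$. Up to an expected fraction of edges that is exponentially small in $m$, the minimum-length equilibrium is a subgraph of the popularity×similarity attachment network with $m$ links per node. We also determine how heavy the tail must be within the family $\exp(-x^b)$. The expected average degree is bounded over all metric spaces if and only if $b<\log_32$, and above this threshold we find its worst-case growth up to logarithmic factors.

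---

Many networks deliver messages although no node knows their global structure. The usual explanation is that nodes have positions in a latent space and pass each message to the neighbour closest to its destination [2,3]. In scale-free networks this space is modelled as hyperbolic. The angular coordinate of a node describes its similarity to other nodes, and the radial coordinate describes its popularity [4,5].

Gulyás, Bíró, Kőrösi, Rétvári and Krioukov [1] asked what a network would look like if cheap navigation were its only purpose. They studied the Nash equilibria of a navigation game on the hyperbolic disk. By approximate calculations for uniformly scattered nodes, they found that the average degree of these navigation skeletons lies between 1 and 4. They also observed that several real networks contain most of the edges of their skeletons.

Real similarity spaces, however, need not be circles, and real nodes form communities. Do these two findings depend on the simple geometry in which they were obtained?

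Existing theory suggests that they might. In Euclidean space the equilibrium degrees are bounded by the kissing number, which is exponential in the dimension [6,7]. Without a restriction on the dimension, the worst-case average degree for points in general position is $\Theta(\sqrt N)$ [8–10]. Theorems on greedy routing in scale-free random graphs assume uniformly distributed positions in a fixed dimension [11,12].

Here we show that both findings hold in every similarity space, provided that popularities are independent, follow a power law, and enter the routing distance as they do in a large hyperbolic disk. The equilibria have bounded expected average degree. The skeleton lies almost entirely in the preferential attachment network of [5] once that network's degree is a large enough constant. Fault tolerance and routes of logarithmic expected length are also available at linear expected cost. A heavy tail is necessary for sparsity in all spaces, and among stretched exponential tails the transition is sharp.

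## Results

**Game definition.** The players are the points of a metric space $(V,\rho)$ with $|V|=N\ge2$, called the similarity space. Player $u$ has a popularity, or weight, $w_u>0$. The effective distance between players is

$$\chi(u,v)=\frac{\rho(u,v)}{w_uw_v}.$$

Greedy routing forwards a message to the out-neighbour that is $\chi$-closest to the target. It fails if that neighbour is not strictly closer than the current node. Each player chooses its outgoing links and pays their number, plus an infinite penalty if it cannot navigate to some target.

For a fixed target $t$, comparing effective distances amounts to comparing

$$s_t(u)=\rho(u,t)/w_u .$$

We say that $v$ *covers* $t$ for $u$ if $s_t(v)<s_t(u)$. Every target $t\ne u$ covers itself. A network is navigable exactly when the out-neighbours of each $u$ cover all $t\neq u$.

A player can always avoid the penalty by linking to everyone. The Nash equilibria are therefore the networks in which each player uses a minimum cover [1]. They all have the same average out-degree $\bar k$. As in [1], a *skeleton* is an equilibrium of minimum total link length. Length may be any strictly increasing function of $\chi$.

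On a hyperbolic disk of large radius $R$, the distance between nodes at radii $r_u,r_v$ and angle $\theta$ is approximately $r_u+r_v+2\ln\sin(\theta/2)$. This equals $2R+2\ln\chi(u,v)$ for $\rho=\sin(\theta/2)$ and $w_u=e^{(R-r_u)/2}$. The radial density used in [1] is

$$\frac{\alpha\sinh(\alpha r)}{\cosh(\alpha R)-1},\qquad 0\le r\le R. \tag{1}$$

As $R\to\infty$, it gives weights with tail $x^{-2\alpha}$.

In Theorems 2–5 the metric is arbitrary and fixed. The weights are then drawn independently from a law with continuous, everywhere positive tail $G(x)=\mathbb P(W>x)$. *Power-law weights* means $G(x)=x^{-a}$ for $x\ge1$, where $a>0$.

**Nash equilibria of the game.** Let a ball grow around each node $u$ at speed $w_u$. It reaches $t$ at time $s_t(u)$. Define the touching time and the absorption time

$$\tau(u,v)=\frac{\rho(u,v)}{w_u+w_v},\qquad \sigma(v,z)=\frac{\rho(v,z)}{w_z-w_v},$$

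with $\sigma(v,z)=\infty$ if $w_z\le w_v$. From time $\sigma(v,z)$ on, the ball of $z$ contains the ball of $v$. The *lifetime* of $v$ is $L(v)=\min_z\sigma(v,z)$. The *contact network* $H$ joins two nodes if they touch while both are alive:

$$\tau(u,v)<\min\{L(u),L(v)\}. \tag{2}$$

An undirected edge stands for two opposite links.

**Theorem 1.** *For every finite metric space and all positive weights, every skeleton is a subgraph of $H$. In particular, $H$ is navigable.*

The frame edges of [1], and the compulsory links of [13], are subgraphs of the skeleton. Theorem 1, proved in Appendix 1, bounds the skeleton from the other side.

**Structural properties of Nash-equilibrium networks.** We bound the size of $H$ together with that of a fault-tolerant version. Let $L_f(v)$ be the $(f+1)$-th smallest of the times $\sigma(v,z)$, or $\infty$ if there are too few. Define $H_f$ by (2) with $L_f$ in place of $L$, so that $H_0=H$. Put

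$$K(w)=\sup_{x\ge w}\frac{G(x)}{G(x+2w)},\qquad \bar K=\mathbb E\,K(W).$$

**Theorem 2.** *In every finite metric space with independent weights, $H_f$ has at most $(f+1)\bar KN$ edges in expectation and stays navigable after the removal of any $f$ or fewer nodes. Consequently $\mathbb E\bar k\le2\bar K$. In particular,*

$$\mathbb E\bar k\le 2\cdot3^a\quad\text{for power-law weights,}$$

$$\mathbb E\bar k\le \frac2{2-3^b}\quad\text{for }G(x)=e^{-x^b},\ 0<b<\log_32 .$$

The proof is in Appendix 2. The linear dependence on $f$ is optimal, since for $N\ge f+2$ a node needs $f+1$ links to survive $f$ failures. Exponential dependence on $a$ is also unavoidable (Appendix 5).

A slightly larger network has short routes. Let $H^+$ join $u$ and $v$ when $\tau(u,v)<2\min\{L(u),L(v)\}$. In Appendix 3 we prove the following.

**Theorem 3.** *In every finite metric space with power-law weights, $H^+$ is navigable and has at most $5^aN$ edges in expectation. For each fixed source and target, greedy routing in $H^+$ takes at most $3+(14^a+1)(1+\ln N)$ hops in expectation.*

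**Network navigation game versus preferential attachment.** Let $P_m$ be the undirected network that joins each node to its $m$ closest heavier nodes in the distance $\chi$, or to all of them if there are fewer.

This is the zero-temperature popularity×similarity model [5], with random birth times and an arbitrary similarity space. A node born at a uniform time $s\in(0,1)$ has weight $s^{-1/a}$ and attaches to the $m$ closest existing nodes. The rule makes no reference to navigation.

Following [1], the *precision* is the fraction of skeleton edges, taken as undirected, that are present in a given network.

**Theorem 4.** *In every finite metric space with power-law weights, let $\varepsilon_m=3^a(1-3^{-a})^m$. The expected number of edges of $H$ missing from $P_m$ is at most $\varepsilon_m(N-1)$. Hence:*

1. *the expected precision of the skeleton in $P_m$ is at least $1-\varepsilon_m$;*
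2. *$P_m$ can be made navigable by adding at most $\varepsilon_mN$ edges in expectation;*
3. *if $m\ge2\cdot3^a\ln N$, then $P_m$ is navigable with probability at least $1-3^a/N$.*

The proof is in Appendix 4. For $a=1$, which corresponds to degree exponent 2 on the circle, the bound on the precision is $1-3(2/3)^m$. It exceeds 94% at $m=10$.

**How heavy the tail must be.** Let $D(N)$ be the supremum of $\mathbb E\bar k$ over all $N$-point metric spaces.

**Theorem 5.**

1. *If $D(N)$ is bounded, then $G(w)^2/G(3w)\to0$ as $w\to\infty$.*
2. *For $G(x)=e^{-x^b}$ with $b>0$, the function $D(N)$ is bounded if and only if $b<\log_32=0.6309\ldots$*
3. *For the same tails with $b\ge\log_32$, there are $c,C>0$, depending only on $b$, such that for all large $N$*

$$cN^{\mu}\le D(N)\le N^\mu(\ln N)^C,\qquad \mu=\frac12-\frac1{\min\{3^b,\,2^b+1\}}.$$

The lower bounds are in Appendix 5 and the upper bound is in Appendix 6. Table 1 summarises the regimes. As $b\to\infty$, the exponent approaches the value $1/2$ known for unweighted points [8–10].

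| Tail of popularity | Worst-case expected average degree |
|---|---|
| $x^{-a}$ | at most $2\cdot3^a$ |
| $e^{-x^b}$, $b<\log_32$ | at most $2/(2-3^b)$ |
| $e^{-x^b}$, $b=\log_32$ | unbounded, at most polylogarithmic |
| $e^{-x^b}$, $\log_32<b\le1$ | $N^{1/2-3^{-b}+o(1)}$ |
| $e^{-x^b}$, $b\ge1$ | $N^{1/2-1/(2^b+1)+o(1)}$ |

*Table 1. The cost of navigation over all similarity spaces, for independent weights.*

**The exact hyperbolic distance.** Sparsity persists at finite radius, with a correction for nodes that lie in nearly the same direction. In Appendix 7 we prove the following.

**Theorem 6.** *In a hyperbolic space of any dimension, fix $N$ distinct directions from the origin, with pairwise angles $\theta_{uv}$. Place one player in each direction, at independent radii with density (1), where $\alpha,R>0$. The equilibria for the exact hyperbolic distance satisfy*

$$\mathbb E\bar k\le C_\alpha\Big(1+\frac1N\sum_{u\ne v}\min\{1,(\theta_{uv}e^R)^{-\alpha}\}\Big),$$

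*where $C_\alpha$ depends only on $\alpha$.*

For example, the right side is bounded if $\alpha\ge1/2$ is fixed, $R\ge2\ln N$, and the average of $\theta_{uv}^{-1/2}$ over pairs is bounded.

## Discussion

Hyperbolic network models combine two assumptions: a simple similarity space and an exponential radial density. Our results show that, at large radius, the second alone makes navigation cheap. Popularities that are drawn without looking at the metric suffice for every metric.

Theorem 4 connects function with structure. Players who minimise the number, and then the length, of their navigation links mostly choose links that preferential attachment would create. The theorem also bears on the proposal in [1] to use precision as a test of whether navigation is a function of a network. A network grown by popularity and similarity with large $m$ passes this test in its true coordinates, although none of its nodes tries to navigate.

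The results have limits. They concern routing by the weighted distance, so they do not conflict with the lower bounds of [8,10] for routing by $\rho$ alone. They bound the average degree, and hubs may be very large: if all similarity distances are equal, the heaviest node links to everyone. They also need popularity to be independent of position. Finally, our lower bounds use graph metrics, and we do not know the threshold for Euclidean similarity spaces of unbounded dimension.

## Methods

**Origin of the techniques.** The proofs use only elementary tools, including Chernoff bounds and Bertrand's postulate. Several ideas come from earlier work.

Growing balls are the standard picture of multiplicatively weighted Voronoi diagrams. Har-Peled and Raichel [14] showed that random weights give these diagrams near-linear complexity in the plane, and theirs is the closest model to ours. The counting of records in Appendix 3 appears in their work and in Cohen's [15].

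The idea that exponential shifts leave few near-ties underlies Appendices 2 and 4. It comes from graph decompositions and spanners [16,17]. Incidence structures with small overlaps are used for unweighted lower bounds in [8,10]. Appendix 5 adapts them so that random weights do not destroy the obstruction.

**Conventions.** Since $G$ is continuous, almost surely the weights are distinct, and so are the values $s_t(u)$ for each fixed $t$. We assume this in all probabilistic arguments.

## Appendix 1 - The skeleton lies in the contact network

If $L(v)<\infty$, let $v^*$ be a node attaining the minimum in the definition of $L(v)$. We call it the parent of $v$.

**Lemma 1.** *The following hold, with $L(v)<\infty$ in (b)–(d).*

- *(a) If $v$ covers $t$ for $u$, then $\tau(u,v)<s_t(u)$.*
- *(b) $s_t(v^*)\le\beta s_t(v)+(1-\beta)L(v)$, where $\beta=w_v/w_{v^*}\in(0,1)$.*
- *(c) $\tau(u,v^*)\le\max\{\tau(u,v),L(v)\}$.*
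- *(d) $L(v^*)\ge L(v)$.*

*Proof.* For (a), we have $\rho(u,v)\le\rho(u,t)+\rho(v,t)<s_t(u)(w_u+w_v)$.

For (b) and (c), add $\rho(v,v^*)=L(v)(w_{v^*}-w_v)$ to $\rho(v,t)=s_t(v)w_v$ and to $\rho(u,v)=\tau(u,v)(w_u+w_v)$ respectively, and use the triangle inequality.

If (d) failed, the parent $z$ of $v^*$ would satisfy

$$\rho(v,z)\le L(v)(w_{v^*}-w_v)+L(v^*)(w_z-w_{v^*})<L(v)(w_z-w_v),$$

contradicting the definition of $L(v)$. ∎

*Proof of Theorem 1.* Suppose that a skeleton has a link $u\to v$ violating (2). We find $z\ne u$ that covers every target covered by $v$ and has $\chi(u,z)<\chi(u,v)$. Replacing $v$ by $z$ then reduces either the number of links or their total length, a contradiction.

Write $\tau=\tau(u,v)$, so that $\chi(u,v)=\tau(1/w_u+1/w_v)$. Let $t$ be any target that $v$ covers for $u$. By (a), $\tau<s_t(u)$.

If $L(u)\le\tau$, take $z=u^*$. Then $s_t(z)<s_t(u)$ by (b), and $\chi(u,z)=L(u)(1/w_u-1/w_z)<\chi(u,v)$.

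If $L(v)\le\tau$, take $z=v^*$. It differs from $u$ because $\sigma(v,u)>\tau$. Both $s_t(v)$ and $L(v)$ are smaller than $s_t(u)$, so $s_t(z)<s_t(u)$ by (b). By (c), $\chi(u,z)\le\tau(1/w_u+1/w_z)<\chi(u,v)$. ∎

## Appendix 2 - Expected number of links

*Proof of Theorem 2.* After at most $f$ nodes are removed, the lifetime of a survivor $v$ among the survivors is at most $L_f(v)$. Thus $H_f$ contains the contact network of the survivors, which is navigable by Theorem 1.

To count edges, charge each edge to its lighter end. Fix $u\neq v$, condition on all weights except $w_u$, and write $w=w_v$. Let $M_u$ be the $(f+1)$-th smallest of the times $\sigma(v,z)$ with $z\ne u$, or $\infty$ if there are too few. It does not depend on $w_u$, and $L_f(v)\le M_u$. Put

$$x=\max\{w,\ \rho(u,v)/M_u-w\}.$$

If $u$ is a heavier neighbour of $v$ in $H_f$, then $w_u>x$. If $w_u>x+2w$, then $\sigma(v,u)<M_u$. Since $G(x)\le K(w)G(x+2w)$, we obtain

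$$\mathbb P(u\text{ is a heavier neighbour of }v\mid w_v)\le K(w_v)\,\mathbb P(\sigma(v,u)<M_u\mid w_v).$$

For any weights, at most $f+1$ nodes $u$ satisfy $\sigma(v,u)<M_u$. Summing over $u$ and $v$ gives the bound $(f+1)\bar KN$. An equilibrium has at most twice as many links as $H$ has edges, so $\mathbb E\bar k\le2\bar K$.

For power-law weights, $K(w)=\sup_{x\ge w}(1+2w/x)^a=3^a$.

For $G(x)=e^{-x^b}$ with $b\le1$, concavity of $x^b$ puts the supremum at $x=w$. Hence $K(w)=G(w)^{1-3^b}$. The variable $G(W)$ is uniform on $(0,1)$, so $\bar K=1/(2-3^b)$ when $3^b<2$. ∎

## Appendix 3 - Length of greedy routes

*Proof of Theorem 3.* The network $H^+$ contains $H$, so it is navigable.

For its size, repeat the count in Appendix 2 with $f=0$ and $x=\max\{w,\rho(u,v)/(2M_u)-w\}$. A heavier neighbour has $w_u>x$. If $w_u>5x$, then $w_u-w>2(x+w)\ge\rho(u,v)/M_u$, so $\sigma(v,u)<M_u$. This gives the bound $5^aN$.

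**Records.** Fix an ordering of $V$ by nondecreasing $\rho$-distance from a node $o$. For $c\geq1$, a *$c$-record from $o$* is a node whose weight is at least $1/c$ times every earlier weight. The $j$-th node is a 1-record with probability $1/j$. Since $G(x/c)\le c^aG(x)$, it is a $c$-record with probability at most $c^a/j$. The expected number of $c$-records is therefore at most $c^a(1+\ln N)$.

Fix the target $t$, and call $u$ *late* if $s_t(u)>L(u)$.

**Hops from nodes that are not late.** Let $u\ne t$ be such a node on the route, and let $z$ be the heaviest node covering $t$ for $u$. Then $z$ is a 1-record from $t$, since an earlier and heavier node would also cover $t$. Moreover $L(z)\ge s_t(u)$, since otherwise $z^*$ would cover $t$ by (b).

By (a), $z$ is a neighbour of $u$. The next node $v$ of the route therefore has $s_t(v)\le s_t(z)$. It follows that different hops give different records $z$. The expected number of these hops is at most $1+\ln N$.

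**Hops from late nodes.** Suppose that the route moves from $u$ to a late node $v$. By (b), $s_t(v^*)<s_t(v)$, so $v^*$ is neither $u$ nor a neighbour of $u$. By (c) and (d),

$$\tau(u,v^*)\le\max\{\tau(u,v),L(v)\}<2L(v)\le2L(v^*).$$

Hence $\tau(u,v^*)\ge2L(u)>\tau(u,v)$, which forces $L(v)\ge2L(u)$. In particular $u$ is late too.

The late nodes thus form an initial segment $u_0,\dots,u_{r-1}$ of the route. Write $w_i,L_i,s_i$ for their weights, lifetimes and values of $s_t$. The ratios $L_i/s_i$ are below 1 and at least double at each step. So $L_i/s_i<1/16$ for $i\le r-5$. For these $i$, the triangle inequality

$$s_iw_i\le2L_i(w_i+w_{i+1})+s_iw_{i+1}$$

gives $w_{i+1}\ge\frac79w_i$. Consequently

$$L_{i+1}w_{i+1}\ge\tfrac{14}9L_iw_i,\qquad \rho(u_i,u_{i+1})\le\tfrac{16}7L_{i+1}w_{i+1}.$$

Summing a geometric series yields $\rho(u_0,u_i)\le6.4\,L_iw_i$ for $i\le r-4$. Any $z$ with $\rho(u_0,z)\le\rho(u_0,u_i)$ then satisfies

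$$L_i(w_z-w_i)\le\rho(z,u_i)\le12.8\,L_iw_i ,$$

so $w_z\le14w_i$. All but at most three late nodes are therefore 14-records from the source. Adding the two counts proves the theorem. ∎

## Appendix 4 - Containment in the attachment network

*Proof of Theorem 4.* Fix $u\ne v$, and condition on their weights, with $w_u>w_v$. Put $s=s_v(u)$. Another node $z$ is both heavier than $v$ and $\chi$-closer to $v$ than $u$ exactly when

$$w_z>x_z:=\max\{w_v,\ \rho(v,z)/s\}.$$

Condition also on the set of such nodes, and let $j$ be its size. Then $u$ is the $(j+1)$-th closest heavier node of $v$.

Since $x_z\ge1$, each of these $j$ nodes independently has $w_z>3x_z$ with probability $3^{-a}$. If one of them does, then

$$L(v)\le\frac{\rho(v,z)}{w_z-w_v}<\frac{\rho(v,z)}{2x_z}\le\frac s2<\tau(u,v),$$

and $uv$ is not an edge of $H$. So the conditional probability that $uv$ is an edge is at most $(1-3^{-a})^j$.

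For each $j$, at most $N-1$ nodes have a $(j+1)$-th closest heavier node. Summing over $j\ge m$ gives the bound $\varepsilon_m(N-1)$.

The skeleton lies in $H$ and is connected, so it has at least $N-1$ edges. This gives statement 1. Adding the missing edges of $H$ gives statement 2. Under the hypothesis of statement 3 we have $\varepsilon_m\le3^aN^{-2}$, and Markov's inequality completes the proof. ∎

## Appendix 5 - Lower bounds

Let $q$ be a prime, and let $1\le k\le q$, $n\ge1$ and $N\ge q^2+kqn$ be integers. We build a graph on $N$ nodes.

- For each $(i,y)\in\{1,\dots,k\}\times\mathbb Z_q$, take a *cell* of $n$ nodes.
- For each $(y_0,y_1)\in\mathbb Z_q^2$, take one *line node*, adjacent to all nodes of the $k$ cells $(i,y_0+iy_1)$.
- Leave the remaining nodes isolated.

Let $\rho$ be the graph distance truncated at 3. Each cell lies on $q$ lines, and two lines share at most one cell.

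**Lemma 2.** *Suppose that some $w>0$ satisfies*

$$nG(w)\ge1,\qquad kq\,G(2w)+N\,G(3w)\le\tfrac25. \tag{3}$$

*Then there is a function $Z$ of the weights, with $\mathbb EZ\ge kq^2/3$, such that every navigable network has at least $Z$ links that leave a cell. This remains true if the distances within cells are changed.*

*Proof.* Call an incident pair of a cell and a line node $t$ *good* if the following hold: the heaviest node $u$ of the cell has weight above $w$; all nodes at distance 2 from $t$ have weight at most $2w$; and all nodes at distance 3 from $t$ have weight at most $3w$.

The first condition is independent of the other two, and at most $kq$ nodes are at distance 2 from $t$. By (3), a pair is good with probability at least $\frac35(1-e^{-1})>\frac13$. Let $Z$ count the good pairs.

For a good pair, $s_t(u)<1/w$. The only nodes that can cover $t$ for $u$ are $t$ itself and the nodes in the other cells of $t$. These sets are disjoint for different lines through the cell of $u$, so each good pair requires its own link. Only distances to line nodes were used. ∎

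**The lower bound in Theorem 5(3).** At $b=\log_32$ the bound follows from $\bar k\ge1$. Otherwise $\kappa=\min\{3^b,2^b+1\}>2$. Choose $w$ with $G(w)=p:=(4N)^{-1/\kappa}$ and a prime $q\in[\sqrt N/4,\sqrt N/2]$. Set $n=\lceil1/p\rceil$ and $k=\lfloor qp\rfloor$.

For large $N$ we have $k\ge qp/2$ and $q^2+kqn\le3q^2\le N$. Also

$$kq\,G(2w)\le q^2p^{1+2^b}\le\tfrac1{16},\qquad N\,G(3w)=Np^{3^b}\le\tfrac14.$$

Lemma 2 gives $D(N)\ge kq^2/(3N)\ge cN^{1/2-1/\kappa}$. ∎

**Dependence on $a$.** For power-law weights with large $a$, take $w=n=1$, $k=q$ and $N=2q^2$, with a prime $q\in[2^{a/2}/6,\,2^{a/2}/3]$. Then (3) holds, and $\mathbb E\bar k\ge q/6\ge2^{a/2}/36$.

**Proof of Theorem 5(1).** Suppose that $D^*=\sup_ND(N)$ is finite, but that $G(3w)\le AG(w)^2$ for some $A\ge1$ and arbitrarily large $w$. Fix an integer $k\ge3(D^*+1)$. Let $X$ be any finite metric space with at least two points, and let $D_X$ be its expected average degree. We construct a space whose expected average degree is larger by an amount independent of $X$.

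Choose such a $w$ so large that, with $p=G(w)$, there exist a multiple $n$ of $|X|$ in $[1/p,2/p]$ and a prime $q\ge k$ in $[n/(64Ak),\,n/(32Ak)]$. Put $N=q^2+kqn$. Then

$$N\le2kqn\le\frac1{4Ap^2},\qquad kq\,G(2w)\le kqp\le\frac1{16},$$

so (3) holds.

Split each cell into groups of size $|X|$, and give each group the metric of $X$ multiplied by a small $\eta>0$. The members of a group have identical distances, each at least 1, to every outside node. The result is therefore a metric.

As $\eta\to0$, with probability tending to 1 we have $\eta\operatorname{diam}(X)/\min_u w_u<1/\max_u w_u$. On this event, a target in a node's own group can be covered only by members of that group. Each group then contains a navigable network on its copy of $X$. These links are distinct from the links counted by Lemma 2.

Let $\varphi=q^2/N\ge1/(128Ak^2)$. Taking expectations and letting $\eta\to0$ gives

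$$D^*\ge(1-\varphi)D_X+\varphi k/3\ge D_X+\frac1{128Ak^2}.$$

Taking the supremum over $X$ gives a contradiction. ∎

For $G(x)=e^{-x^b}$ we have $G(w)^2/G(3w)=G(w)^{2-3^b}$, which is at least 1 when $b\ge\log_32$. Together with Theorem 2, this proves Theorem 5(2).

## Appendix 6 - The upper bound above the threshold

Let $G(x)=e^{-x^b}$ with $3^b\ge2$, let $N$ be large, and put $\ell=\ln N$ and $\lambda=10\ell$. We write $X\lesssim Y$ for $X\le C\ell^CY$, where $C$ depends only on $b$.

**Concentration.** Let $x_j=j^{1/b}$ for $0\le j\le J=\lceil\ell\rceil$, so that $G(x_j)=e^{-j}$. A binomial variable with mean $\nu$ lies outside $[\nu/2-\lambda,\,2\nu+\lambda]$ with probability at most $2\cdot2^{-\lambda}$. There are at most $N^2$ distinct closed $\rho$-balls centred at nodes, and $V$ is one of them. So with probability at least $1-1/N$,

$$\tfrac12|B|G(y)-\lambda\le\#\{z\in B:w_z>y\}\le2|B|G(y)+\lambda \tag{4}$$

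for all these balls $B$ and all $y\in\{x_j,2x_j,3x_j:j\le J\}$. The complementary event contributes at most 1 to $\mathbb E\bar k$. From now on we assume (4).

**Classes of nodes.** Nodes of weight above $x_J$, and nodes of out-degree at most $\ell+1$, contribute $\lesssim1$ to $\bar k$. Divide the others into $O(\ell^2)$ classes. For $j<J$ and $d$ a power of two, the class $U$ consists of the nodes with weight in $(x_j,x_{j+1}]$ and equilibrium out-degree in $(d\ell+1,\,2d\ell+1]$.

Put $k=|U|d/N$, $p=e^{-j}$ and $x=x_{j+1}$. The class contributes $\lesssim k$ to $\bar k$, so it suffices to prove $k\lesssim N^\mu$. We may assume $k\ge100\lambda$. Since $Np\ge1$, (4) gives $|U|\lesssim Np$. Thus

$$d\ge k,\qquad d\gtrsim k/p. \tag{5}$$

Note also that $G(2x)=(p/e)^{2^b}$ and $G(3x)=(p/e)^{3^b}$.

**Targets that are hard to cover.** Each $u\in U$ has a set $T(u)$ of $d$ targets of which no node covers more than $\lambda$ for $u$.

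To see this, repeatedly link $u$ to a node covering at least a fraction $1/d$ of its uncovered targets. If this were always possible, $\lceil d\ell\rceil$ links would cover all targets, contrary to the degree of $u$. So the process stops at a nonempty set of which every node covers less than a fraction $1/d$. This set has more than $d$ elements, since targets cover themselves.

In a uniformly random $d$-element subset, a given node covers at least $h=\lceil\lambda\rceil$ targets with probability at most $\binom dh d^{-h}\le1/h!<1/N$. A union bound gives $T(u)$.

For distinct $u,u'\in U$, each common target is covered by one of them for the other. Hence

$$|T(u)\cap T(u')|\le2\lambda. \tag{6}$$

Split each $T(u)$ into $d/2$ *near* and $d/2$ *far* targets according to $\rho(u,\cdot)$. Call a far target $t$ of $u$ *deep* if it is covered for $u$ by at least $k/4$ nodes of $U$ that also have $t$ as a far target.

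There are $Nk/2$ pairs $(u,t)$ with $t$ far. For each $t$, at most $k/4+1$ of them are not deep. So at least $Nk/5=|U|d/5$ pairs are deep. Fix $u\in U$ with a set $Q$ of at least $d/5$ deep targets.

**The ball around the source.** Let $s$ be a median of $s_t(u)$ over $t\in Q$, and let $B$ be the ball of radius $2sx$ around $u$.

At least $d/10$ targets in $Q$ have $s_t(u)\le s$. Each is covered by at least $k/4$ nodes of $U$, and each node covers at most $\lambda$ of them. By Lemma 1(a), these nodes lie in $B$. So $B$ contains at least $kd/(40\lambda)$ nodes of $U$, and (4) gives $kd\lesssim1+p|B|$.

Suppose that some $z\in B$ has weight above $3x$. For every $t\in Q$ with $s_t(u)\ge s$, we have $\rho(z,t)\le2sx+xs_t(u)\le3xs_t(u)$, so $z$ covers $t$. Then $z$ covers at least $d/10>\lambda$ targets, which is impossible. Hence (4) gives $|B|G(3x)\le2\lambda$.

It follows that $kd\lesssim p\min\{N,p^{-3^b}\}$. By (5),

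$$k^2\lesssim Np^2\qquad\text{and}\qquad k^2\lesssim p^{-(3^b-2)}. \tag{7}$$

**The balls around the targets.** For $t\in Q$, choose $h=\lceil k/4\rceil\le d$ nodes $u'$ as in the definition of a deep target. Each has $\rho(u',t)<xs_t(u)$. Its near targets therefore lie in the ball $B_t$ of radius $2xs_t(u)$ around $t$. By (6) and the Cauchy–Schwarz inequality,

$$|B_t|\ge\frac{(hd/2)^2}{hd/2+2\lambda h^2}\ge\frac{kd}{40\lambda}=:n.$$

Every node of $B_t$ with weight above $2x$ covers $t$ for $u$.

If $nG(2x)\le4\lambda$, then $kd\lesssim p^{-2^b}$. Otherwise, by (4), each $B_t$ contains at least $nG(2x)/4$ nodes of weight above $2x$, while $V$ contains at most $3NG(2x)$. Each of these nodes covers at most $\lambda$ targets of $Q$. Double counting gives $|Q|n\le12\lambda N$, so $kd^2\lesssim N$. By (5),

$$k^2\lesssim p^{-(2^b-1)}\qquad\text{or}\qquad k^3\lesssim Np^2. \tag{8}$$

**The exponent.** Eliminating $p$ between the two bounds in (7) gives $k\lesssim N^{1/2-3^{-b}}$.

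The first alternative in (8), together with the first bound in (7), gives $k\lesssim N^{1/2-1/(2^b+1)}$. The second alternative, together with the second bound in (7), gives $k\lesssim N^{(3^b-2)/(3^{b+1}-2)}$.

It remains to check that the last exponent is at most $1/2-1/(2^b+1)$. This is equivalent to $6^b+2\cdot2^b+6\ge5\cdot3^b$. The weighted arithmetic–geometric mean inequality gives

$$6^b+2\cdot2^b+6\ge\Big(\frac{6^b}{0.53}\Big)^{0.53}\Big(\frac{2\cdot2^b}{0.22}\Big)^{0.22}\Big(\frac6{0.25}\Big)^{0.25}\ge5.03\cdot3.01^b .$$

Thus $k\lesssim N^\mu$ in all cases, which completes the proof of Theorem 5. ∎

## Appendix 7 - Hyperbolic space

*Proof of Theorem 6.* Let $e_u$ be the unit vector in the direction of $u$. Put $T_u=\tanh r_u$ and $w_u=(\cosh r_u)^{-1/2}$. For $u\ne v$, define $\rho(u,v)=(1-T_uT_v\cos\theta_{uv})^{1/2}$. Since

$$2\rho(u,v)^2=|T_ue_u-T_ve_v|^2+(1-T_u^2)+(1-T_v^2),$$

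this is a Euclidean metric, realised by giving each node one extra orthogonal coordinate. By the hyperbolic law of cosines, $\chi(u,v)^2$ is the hyperbolic cosine of the distance between $u$ and $v$. The two games therefore coincide, and Theorem 1 applies.

The metric now depends on the radii, so we redo the count of Appendix 2. Fix $u\ne v$ and all radii except $r_u$. Let

$$M_u=\min_{z\ne u}\sigma(v,z),\qquad \delta=\sqrt{1-\cos\theta_{uv}},\qquad r_0=\ln(4/\delta)>1 .$$

Suppose that $u$ is a heavier neighbour of $v$ in $H$ when $r_u=r\ge r_0+4$. Move $u$ to radius $r-4$, and mark the new values by primes. Since $\delta^2\le2$ and $T_u'\le T_v$,

$$\rho(u,v)^2=1-T_uT_v+T_uT_v\delta^2\ge\tfrac12\delta^2,\qquad \rho'(u,v)^2\le4e^{-2(r-4)}+\delta^2\le\tfrac54\delta^2.$$

Hence $\rho'(u,v)<2\rho(u,v)$. Also $w_u'\ge(e^4/2)^{1/2}w_u>5w_u$, so $w'_u-w_v>2(w_u+w_v)$. It follows that $\sigma'(v,u)<\tau(u,v)<M_u$.

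The density (1) at $r$ is at most $\sinh(5\alpha)/\sinh\alpha$ times its value at $r-4$. Therefore

$$\mathbb P(u\text{ is a heavier neighbour of }v)\le\frac{\sinh5\alpha}{\sinh\alpha}\,\mathbb P(\sigma(v,u)<M_u)+\mathbb P(r_u<r_0+4).$$

For fixed $v$, the events $\sigma(v,u)<M_u$ are disjoint, so their probabilities sum to at most 1.

For $0\le y\le R$ we have

$$\mathbb P(r_u<y)=\frac{\sinh^2(\alpha y/2)}{\sinh^2(\alpha R/2)}\le e^{\alpha(y-R)}.$$

Since $\delta\ge\theta_{uv}/3$, it follows that $\mathbb P(r_u<r_0+4)\le(12e^4)^\alpha\min\{1,(\theta_{uv}e^R)^{-\alpha}\}$. Summing over $u$ and $v$ proves the theorem. ∎
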